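# Plausible Deniability without Likelihoods: The Cost of Black-Box Private Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A seed-based generative model can be made differentially private by testing its outputs for plausible deniability. The test evaluates the model's likelihoods, which many models do not provide. This paper determines how many *samples* from the model are needed instead, if privacy must hold for every model.

Suppose that each of $n$ seeds has at most $N$ possible outputs, and that 90% of the candidates are $(k,\gamma)$-plausibly deniable for a fixed $\gamma$. Let $\varepsilon\le1$ and $L=\ln\frac1{n\delta}$, and assume that $L$ and $\varepsilon k/L$ exceed a constant. Releasing one record with $(\varepsilon,\delta)$-differential privacy and approximately the right distribution takes
$$\Theta\!\left(\frac{nN}{k}\left\lceil\frac{L}{\ln(\varepsilon k/L)}\right\rceil\right)$$
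expected calls to the model, provided $N\gtrsim\ln n$. Releasing any one record that the seeds could have produced still takes $\Omega(NL^2/(\varepsilon k))$ calls, provided $N\gtrsim k\ln n$. This is also tight once $N$ is sufficiently large in terms of the other parameters. The lower bounds hold for all adaptive mechanisms. Under the decisional linear assumption, access to the model's code does not yield an efficient mechanism either.

## 1. Introduction

A natural way to synthesize data is to pick a real record, the seed, and let a generative model rewrite it. Bindschaedler, Shokri and Gunter [1] showed how to protect the seed. Their mechanism releases the rewritten record only if about $k$ real records would have produced it with similar probability. With a noisy threshold, one such release is differentially private whatever the model is. The model can thus be chosen for utility alone, and the test takes one pass over the dataset however many outputs the model has.

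This efficiency depends on being able to compute the probability that a given seed produces a given record. That is easy for the Bayesian network used in [1]. It is generally not possible for a simulator, an adversarial network, or a language model that returns only text. One can estimate the probability by sampling until the record recurs, but for a model with $H$ bits of output entropy this can take $2^H$ calls.

There are reasons to hope for much better. Two seeds with the same $N$ outputs produce a common record after about $\sqrt N$ calls. A mechanism could look for such collisions, or test the model once and then trust it, or abandon candidate testing altogether.

In this paper, we show that none of this avoids a cost linear in $N$, and we find the dependence on the privacy parameters. We consider two goals, both on inputs where 90% of the candidates are plausibly deniable. A *faithful* mechanism approximately preserves the distribution of the synthetic record. A *valid* mechanism only has to output some record of positive probability. For fixed $\gamma$, and under the assumptions in the abstract, the optimal numbers of calls are as follows.

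| Goal | Calls, up to constants | Lower bound needs | Upper bound needs |
|---|---|---|---|
| Faithful | $\frac{nN}{k}\left\lceil\frac{L}{\ln(\varepsilon k/L)}\right\rceil$ | $N\gtrsim\ln n$ | any $N$ |
| Valid | $\frac{NL^2}{\varepsilon k}$ | $N\gtrsim k\ln n$ | $N$ sufficiently large |

With likelihoods, both goals can be met at a cost independent of $N$.

**Contributions.** We construct generative models that force these costs on every sampling mechanism that is private for all models. We give a privacy test that uses only samples and matches the first bound, and a second mechanism that matches the other for large $N$. We also give, under a standard cryptographic assumption, an efficiently samplable model that defeats all efficient mechanisms even when every candidate is perfectly deniable.

## 2. Black-Box Synthesis

Let $\mathcal U$ be a countably infinite universe of records. A model $\mathcal M$ maps a seed $d\in\mathcal U$ to a random record, and we write $p_d(y)=\Pr\{\mathcal M(d)=y\}$. The model has *width* $N$ if every $p_d$ is supported on at most $N$ records. Given a dataset $D$, a *candidate* is a pair $(d,y)$ with $d$ uniform in $D$ and $y\sim p_d$. The distribution of $y$ is $P_D=\frac1{|D|}\sum_{d\in D}p_d$.

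**Definition 1 (Plausible Deniability [1]).** A candidate $(d,y)$ is *$(k,\gamma)$-deniable* if $d$ belongs to a set of $k$ records of $D$ whose probabilities of producing $y$ are pairwise within a factor $\gamma\ge 1$.

We call $(\mathcal M,D)$ *admissible* if $\mathcal M$ has width $N$, $|D|=n$, and a candidate is $(k,\gamma)$-deniable with probability at least $0.9$.

**Definition 2 (Black-Box Mechanism).** A *black-box mechanism* $\mathcal A$ receives $D$ and the parameters $n,N,k,\gamma,\varepsilon,\delta$. It may adaptively call $\mathcal M$ on any elements of $\mathcal U$, obtaining a fresh sample each time. It outputs a record or the symbol $\bot$.

- Its *cost* is the supremum of its expected number of calls over models of width $N$ and datasets of size $n$.
- It is *private* if, for every model of width $N$ and every $S\subseteq\mathcal U\cup\{\bot\}$,
$$\Pr\{\mathcal A(D')\in S\}\le e^\varepsilon\Pr\{\mathcal A(D)\in S\}+\delta$$
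whenever $D,D'$ have sizes in $[n/2,2n]$ and differ by adding or removing one record.
- It is *faithful* if, on admissible inputs, its output is within total variation distance $1/4$ of $P_D$.
- It is *valid* if, on admissible inputs, its output lies in the support of $P_D$ with probability at least $3/4$.

Every faithful mechanism is valid. Throughout, $C$ is a sufficiently large absolute constant, and
$$L=\ln\frac1{n\delta},\qquad R=\frac{\varepsilon k}{L}.$$
Theorems 1 and 2 assume
$$0<\varepsilon\le1,\qquad L\ge C,\qquad R\ge C\gamma,\qquad k\le n.\tag{1}$$

### 2.1 Faithful Synthesis

We keep the generate-and-test structure of [1] and replace the test. The time that the seed needs to reproduce the candidate sets a sampling budget for the other records.

**Privacy Test 1 (Sampling test).** Given $D$, a candidate $(d,y)$, a rate $\rho$ and a threshold $t$:

1. Call $\mathcal M(d)$ until it returns $y$ again. Let $\tau$ be a sum of independent $\mathrm{Exp}(1)$ variables, one for each of these calls.
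2. Select each record of $D\setminus\{d\}$ independently with probability $\rho$.
3. Call $\mathcal M$ on each selected record an independent $\mathrm{Poisson}(\tau)$ number of times. The record is a *witness* if it returns $y$ exactly twice.
4. Pass if there are at least $t$ witnesses.

**Mechanism 1.** With probability $1/20$, output $\bot$. Otherwise draw a candidate $(d,y)$. Output $y$ if it passes Privacy Test 1, and $\bot$ if it does not.

A record that produces $y$ with probability $p$ acts as the seed, with waiting time $\tau$, with density proportional to $p^2e^{-\tau p}$. Asking for exactly two hits makes its chance of being a witness proportional to the same quantity. The privacy proof rests on this symmetry.

**Theorem 1 (Cost of Faithful Synthesis).** *Assume (1).*

*(a) If $N\ge C\ln n$, every private, faithful black-box mechanism has cost*
$$\Omega\!\left(\frac{nN}k\left\lceil\frac L{\ln R}\right\rceil\right).$$

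*(b) For every $N$, Mechanism 1 with $t=\lceil4L/\ln(R/\gamma)\rceil$ and a suitable $\rho=\Theta(\gamma t/k)$ is private and faithful, and has cost $O(\gamma tnN/k)$.*

The bounds match for fixed $\gamma$. If likelihoods are available, $\tau$ and the witnesses can be drawn directly, using $O(\gamma tn/k)$ evaluations in expectation. The factor $N$ is therefore due entirely to the missing likelihoods.

### 2.2 Valid Synthesis

Giving up on the distribution reduces the cost, but leaves it linear in $N$.

**Theorem 2 (Cost of Valid Synthesis).** *Assume (1).*

*(a) If $N\ge Ck\ln n$, every private, valid black-box mechanism has cost $\Omega(NL^2/(\varepsilon k))$.*

*(b) There is $N_0=N_0(n,k,\gamma,\varepsilon,\delta)$ such that, for $N\ge N_0$, some private, valid black-box mechanism has cost $O(\gamma NL^2/(\varepsilon k))$.*

Part (a) includes the case $k=n$, $\gamma=1$, in which most candidates are equally likely under every seed in the dataset. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

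### 2.3 Models Given as Code

A mechanism might do better by inspecting the model. The next theorem, proved in Appendix C, allows the mechanism to be designed for one fixed, public model.

**Theorem 3 (Computational Hardness).** *Under the decisional linear assumption in bilinear groups, there is a polynomial-time samplable model $\mathcal M$ with the following property. Let $n\ge2$ be polynomial in the security parameter, $\varepsilon\le1$ and $\delta\le1/(4n)$. No polynomial-time $(\varepsilon,\delta)$-differentially private mechanism outputs a record in the support of $P_D$, with probability at least $3/4$, on every $n$-record dataset all of whose candidates are $(n,1)$-deniable.*

## 3. Hard Generative Models

In this section, we describe the random models behind the lower bounds.

### 3.1 Model

Let $r=\lfloor1/\varepsilon\rfloor$ and $g=\lceil n/r\rceil$, so that $g\le3\varepsilon n$. Choose positive integers $r_1,\dots,r_g\le r$ with sum $n$. For a large integer $V$, reserve in $\mathcal U$ a set of $V$ *labels*, and a disjoint set of records named $(i,z,l)$ for $i\le g$, $z\le V$ and $l\le r_i$.

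For each $i$, draw a uniform pair of distinct tags $z_i,z_i'$. They define a *group* $G_i=\{(i,z_i,l):l\le r_i\}$ and its *twin* $G_i'=\{(i,z_i',l):l\le r_i\}$. The dataset is $D=\bigcup_iG_i$.

A *type* is a triple $(m,\theta,w)$ of mass, density and weight, with $w\ge1/N$. Given a list of types, the model is drawn as follows.

1. Each label independently receives type $(m,\theta,w)$ with probability $m/(\theta wV)$. With the remaining probability it receives no type.
2. Each of the $2g$ groups independently *owns* each typed label with probability $\theta$, the label's density. The *load* of a group is the total weight of its labels. Each type contributes $m$ to the expected load.
3. On a record of a group with load below 1, $\mathcal M$ returns each owned label with probability equal to its weight. Otherwise it returns the group's first record, which we call a *copy*. A group with load at least 1 always returns a copy.
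4. On all other records, $\mathcal M$ returns its input.

The model always has width $N$.

### 3.2 Types

Put
$$\kappa=\min\{1,2k/n\},\qquad\theta_0=\frac L{200\,\varepsilon n},\qquad\text{so that}\quad200R\le\frac\kappa{\theta_0}\le400R.\tag{2}$$
We use two lists of types.

| Type | Theorem 1(a) | Theorem 2(a) |
|---|---|---|
| Rare | $(0.02,\ \theta_0,\ 1/N)$ | $(0.02,\ \theta_0,\ \kappa/(\theta_0N))$ |
| Common | $(0.6,\ \kappa,\ 1/N)$ | $(0.96,\ \kappa,\ 1/N)$ |
| Popular | $(0.36,\ 100\kappa,\ 1/N)$ if $100\kappa\le1$, else $(0.36,\ \kappa,\ 100/N)$ | none |

Rare labels have so few owners that a private mechanism almost never outputs one. A mechanism that makes few calls cannot reliably avoid them.

In the model for Theorem 2, rare labels make up for their few owners with a higher weight. They are then at least as well represented among collisions, of any order, as among single samples. A mechanism can only exclude them by sampling long enough to see that a label does *not* recur.

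In the model for Theorem 1, a label seen from few groups may be rare, and a label seen from many groups is probably popular. A cheap private mechanism therefore cannot give the common labels their share, although nearly all of them are deniable.

## 4. Related Work

The framework is due to Bindschaedler et al. [1], whose tests evaluate likelihoods. The closest later work we know is Hot PATE [2], which privately aggregates per-user distributions through coordinated sampling. It needs those distributions, or a model that cooperates by using shared randomness. Its authors note that repeated sampling can substitute, at a cost that grows with diversity. Our results quantify that growth for every possible mechanism. We know of no earlier lower bound for this task.

Privacy from subsampling followed by a fixed threshold appears in [3, 4]. In particular, the form of our threshold $t$ is that of Bharadwaj and Cormode [4], whose users each hold one known item. Privacy Test 1 extends this to unknown probabilities of arbitrary scale. Measuring a probability by a waiting time is classical inverse sampling.

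Query lower bounds are known for privately evaluating a black-box *function of the dataset* [5, 6]. They count the subsets on which the function is evaluated, whereas our oracle is randomized and sees one record at a time. Private selection from private candidates [7] assumes that the oracle is already private. Private sampling [8] counts input records rather than calls to a model.

Our proofs borrow several ideas. Lemma 3 is a tracing argument in the style of [9]. The estimator in Theorem 2(b) uses polynomial approximation of Poisson expectations, as in work on unseen species [10, 11]. Theorem 3 combines the signature argument of Dwork et al. [12] with the proofs of Groth, Ostrovsky and Sahai [13], in the manner of a group signature. Its point is that hardness persists when all seeds have identical output distributions.

## 5. Discussion

Our results do not affect the privacy theorem of [1] or its use with Bayesian networks. They show that its combination of generality and efficiency cannot be extended to models that can only be sampled. The lower bounds also apply to mechanisms that release many records, since choosing one of them at random is post-processing.

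The bounds concern the worst case. A mechanism that relies on known structure of a particular model may be far cheaper. Our black-box constructions use a few percent of non-deniable candidates, and we do not determine the cost when all candidates are promised to be deniable. We have not optimized constants. The mechanism of Theorem 2(b) needs very large $N$ and extensive computation, and serves to show that the lower bound is sharp.

## 6. Conclusions

For fixed $\gamma$ and in the parameter ranges stated, we have determined up to constants how many samples private seed-based synthesis requires. Both faithful and valid synthesis take a number of calls linear in the number of possible outputs of a seed.

## Appendix A. Proof: Lower Bounds

In this section, we prove Theorems 1(a) and 2(a). Fix a private mechanism $\mathcal A$ of finite cost $q$, and either list of types. Probabilities include the random choices of Section 3. The notation $o(1)$ refers to $V\to\infty$ with all other parameters fixed. By (2) and the assumption on $N$ in the respective theorem, every weight satisfies
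$$w\le10^{-6}/\ln n.\tag{3}$$

Let $\mathcal A'$ simulate $\mathcal A$ with two changes. It answers any call outside its dataset by returning the input of the call. It stops with $\bot$ if $\mathcal A$ attempts more than $\sqrt V$ calls. Let $D^i$ be $D$ with $G_i$ replaced by $G_i'$, and put $Y=\mathcal A'(D)$ and $Y^i=\mathcal A'(D^i)$. Exchanging $G_i$ and $G_i'$ preserves the distribution of the construction.

**Lemma 1.** *The runs of $\mathcal A$ and $\mathcal A'$ on $D$ can be coupled to agree with probability $1-o(1)$. For every set $S$ of outcomes determined by the random choices of Section 3,*
$$\Pr\{Y\in S\}\le e^2\Pr\{Y^i\in S\}+15r_i\delta+o(1).$$

*Proof.* The runs agree unless $\mathcal A'$ makes a call on a twin or $\mathcal A$ exceeds $\sqrt V$ calls. Given the run of $\mathcal A'$ on $D$, each twin's tag is uniform over $V-1$ values. The two events therefore have total probability at most $\sqrt V/(V-1)+q/\sqrt V$. By symmetry, the same holds on $D^i$.

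We can pass from $D$ to $D^i$ in $2r_i\le2/\varepsilon$ steps, alternately adding and removing a record. Applying privacy at each step gives the inequality for $\mathcal A$ and each fixed model, with additive term $2e^2r_i\delta$. Averaging over the construction completes the proof. ∎

Let $\mathcal G$ be the event that both of the following hold:

- For every group of $D$ and every type, the group's labels of that type have total weight within $0.003$ of the type's mass.
- $(\mathcal M,D)$ is admissible with $\gamma=1$, and hence with every $\gamma\ge1$.

On $\mathcal G$, every group of $D$ has load at most $0.99$.

**Lemma 2.** $\Pr\{\mathcal G\}\ge0.99$.

*Proof.* The number of labels of one type that a group owns is binomial with mean $m/w$. By the Chernoff bound and (3), the first condition fails with probability at most $6g\cdot n^{-3}\le0.005$.

Call a common or popular label *thin* if fewer than $k$ records of $D$ belong to groups that own it. If $\kappa=1$, no label is thin. Otherwise, even given that a particular group owns the label, the number of such records stochastically dominates $\sum_ir_i\,\mathrm{Bernoulli}(\kappa)$. This sum has mean $2k$ and variance at most $2kr$. So the label is thin with conditional probability at most $2/(\varepsilon k)$.

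Consider the weight of the thin labels owned by a record's group, averaged over the records of $D$. By Markov's inequality, it exceeds $0.01$ with probability at most $200/(\varepsilon k)\le0.005$.

When neither failure occurs, all owners of a label in $D$ produce it with the same probability. A candidate is then $(k,1)$-deniable with probability at least $0.96-0.006-0.01>0.9$. ∎

The next lemma is the consequence of privacy that we need. It holds however large $q$ is.

**Lemma 3 (Tracing).** *For large $V$, the probability that $Y$ is a rare label or a record of $D$ is at most $e^{-L/2}$.*

*Proof.* Let $P_j$ be the probability that $Y$ is rare and is owned by exactly $j$ groups of $D$. The run of $\mathcal A'$ depends on the labels only through those that some group of $D$ owns. Given these labels with their types and owners, any other label is rare with probability $O(1/V)$. Hence $P_0=o(1)$.

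For $j\ge1$, let $S_{i,j}$ be the set of rare labels owned by $G_i$, not by $G_i'$, and by exactly $j-1$ other groups of $D$. Given the types, $Y$ is independent of what the twins own. Using this, and exchanging $G_i$ with $G_i'$ for the second identity, we get
$$\sum_i\Pr\{Y\in S_{i,j}\}=(1-\theta_0)\,jP_j,\qquad\sum_i\Pr\{Y^i\in S_{i,j}\}=\theta_0(g-j+1)P_{j-1}.$$

Define
$$\Delta_j=\sum_i\big(\Pr\{Y\in S_{i,j}\}-e^2\Pr\{Y^i\in S_{i,j}\}\big)_+.$$
For fixed $i$, the sets $S_{i,j}$ are disjoint. Applying Lemma 1 to the union of those with a positive term gives $\sum_j\Delta_j\le15n\delta+o(1)$.

Since $\theta_0\le1/2$ and $2e^2\theta_0g\le L/4$, we have $jP_j\le\frac L4P_{j-1}+2\Delta_j$. By induction,
$$P_j\le P_0\frac{(L/4)^j}{j!}+2\sum_{l=1}^j\Delta_l\frac{(L/4)^{j-l}}{(j-l)!}.$$
Summing over $j$ and using $n\delta=e^{-L}$ gives $\sum_jP_j\le30e^{-3L/4}+o(1)$.

Finally, $\Pr\{Y^i\in G_i\}\le1/(V-1)$, so Lemma 1 gives $\Pr\{Y\in D\}\le15e^{-L}+o(1)$. The sum of the two bounds is below $e^{-L/2}$. ∎

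We now compare types. Let $E_{h,c}$ be the event that all of the following hold:

- $\mathcal G$ occurs and $\mathcal A'$ makes at most $100q$ calls.
- $Y$ is a common label.
- Calls on records of $D$ returned $Y$ exactly $c$ times, from exactly $h$ distinct groups.

Here $0\le h\le c$. By Markov's inequality and Lemma 1, the limit on calls fails with probability at most $0.01+o(1)$.

**Lemma 4 (Switching).** *Let $(m_1,\theta_1,w_1)$ be the common type and $(m_2,\theta_2,w_2)$ another type. Then*
$$\Pr\{Y\text{ has the second type}\}\ge e^{-x}\,\frac{m_2}{m_1}\sum_{h,c}\Big(\frac{\theta_2}{\theta_1}\Big)^{h-1}\Big(\frac{w_2}{w_1}\Big)^{c-1}\Pr\{E_{h,c}\}$$
*with $x=2\cdot10^4\,w_2q$. If $w_1=w_2$, the inequality holds with $x=2\cdot10^4\,\theta_2w_2q$.*

*Proof.* Fix the tags and the coins of $\mathcal A'$. Fix a transcript of at most $100q$ calls that ends with the output of a label $y$. Fix also the types and owners of all labels other than $y$.

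Let $b_i$ be one minus the weight of the labels other than $y$ that $G_i$ owns. We may assume $b_i\ge0.01$ for all $i$, since otherwise $\mathcal G$ fails. By (3), all loads in $D$ are then below 1, whatever the type and owners of $y$.

Let $H$ be the set of groups that returned $y$ in the transcript, let $h=|H|$, and let $c$ be the number of times they did so. Let $a_i$ be the number of copies returned by $G_i$. If $G_i$ owns $y$ with weight $w$, the probability of these copies is multiplied by
$$\zeta_i(w)=(1-w/b_i)^{a_i},\qquad\text{where}\quad e^{-200wa_i}\le\zeta_i(w)\le1.$$
Summing over the possible owners of $y$, the probability that $y$ has type $(m,\theta,w)$ and the transcript occurs is
$$\Phi\cdot m\,\theta^{h-1}w^{c-1}\prod_{i\in H}\zeta_i(w)\prod_{i\notin H}\big(1-\theta+\theta\zeta_i(w)\big),\tag{4}$$
where $\Phi$ does not depend on the type.

For the common type, the two products are at most 1. For the second type, they are together at least $\prod_i\zeta_i(w_2)\ge e^{-2\cdot10^4w_2q}$, because $\sum_ia_i\le100q$.

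If $w_1=w_2$, the product over $H$ is the same for both types. The other product is at most 1 for the common type. For the second type it is at least $e^{-2\cdot10^4\theta_2w_2q}$, because $1-\theta+\theta\zeta\ge\zeta^\theta$.

This bounds the ratio of the two values of (4). Summing over transcripts and averaging over everything else that was fixed proves the lemma. ∎

*Proof of Theorem 2(a).* The support of $P_D$ consists of common labels, rare labels and records of $D$. Validity and Lemmas 1–3 give
$$\sum_{h,c}\Pr\{E_{h,c}\}\ge0.99\cdot0.75-0.01-e^{-L/2}-o(1)\ge\tfrac12.$$

Apply Lemma 4 to the rare type. Here $\theta_2w_2=\theta_1w_1$, so the coefficient of $\Pr\{E_{h,c}\}$ in the sum is $(w_2/w_1)^{c-h}\ge1$. With Lemma 3, this gives $e^{-L/2}\ge e^{-x}/96$, and so $x\ge L/4$.

By (2), $x\le8\cdot10^6Rq/N$. Hence $q=\Omega(NL/R)=\Omega(NL^2/(\varepsilon k))$. ∎

*Proof of Theorem 1(a).* On $\mathcal G$, the common labels have probability at least $0.597$ under $P_D$. Faithfulness gives
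$$\sum_{h,c}\Pr\{E_{h,c}\}\ge0.99\,(0.597-0.25)-0.01-o(1)\ge0.3.\tag{5}$$

Let $u=\lfloor L/(8\ln R)\rfloor$ and $x_0=2\cdot10^8\kappa q/N$, and suppose that $x_0\le u+1$. Lemma 4 applies with $x\le x_0$ to the rare type and to either version of the popular type. For the version with weight $100/N$, this uses $100\kappa>1$.

For the popular type, the coefficient in the sum is $100^{h-1}$ or $100^{c-1}$, and $c\ge h$. Keeping the terms with $h\ge u+2$,
$$1\ge0.6\,(100/e)^{u+1}\sum_{h\ge u+2,\ c}\Pr\{E_{h,c}\}.$$
These terms therefore sum to at most $1/22$.

For the rare type, $\theta_0/\kappa\ge R^{-2}$ by (2). Keeping the terms with $h\le u+1$ and using Lemma 3,
$$e^{-L/2}\ge\frac{e^{-u-1}R^{-2u}}{30}\sum_{h\le u+1,\ c}\Pr\{E_{h,c}\}.$$
Since $R^{2u}\le e^{L/4}$ and $u\le L/8$, these terms sum to at most $30e^{1-L/8}\le0.01$.

Together the two bounds contradict (5). Thus $x_0>u+1$. As $\kappa\le2k/n$ and $u+1=\Omega(\lceil L/\ln R\rceil)$, the theorem follows. ∎

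## Appendix B. Proof: Upper Bounds

In this section, we prove Theorems 1(b) and 2(b). Both use the following two lemmas. Write $\sigma_j$ for the elementary symmetric polynomial of degree $j$.

**Lemma 5.** *Let $j\ge1$ and $0<\alpha\le1$, and let all entries of the vector $x$ lie in $[0,b]$. Then*
$$\sigma_{j-1}(x)\le\frac\alpha b\,\sigma_j(x)+\Big(\frac{6b}\alpha\Big)^{j-1}.$$

*Proof.* Extending each monomial by one more variable shows that $j\sigma_j\ge(\sigma_1-(j-1)b)\,\sigma_{j-1}$. If $\sigma_1\ge2jb/\alpha$, this gives $\sigma_{j-1}\le(\alpha/b)\sigma_j$. Otherwise,
$$\sigma_{j-1}\le\frac{\sigma_1^{j-1}}{(j-1)!}\le\Big(\frac{2eb}\alpha\Big)^{j-1},$$
because $j^{j-1}/(j-1)!\le e^{j-1}$. ∎

For a record $y$ and $v\in\{1,\frac12,\frac14,\dots\}$, the *class of level $v$* is $\{d\in D:v/2<p_d(y)\le v\}$. A class is *large* if it has at least $K=k/(400\gamma)$ members.

**Lemma 6.** *On an admissible input, the seed of a candidate $(d,y)$ lies in a large class for $y$ with probability at least $0.89$.*

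*Proof.* Fix a record $y$ that occurs in some deniable candidate. Let $p$ be the largest $p_d(y)$ among deniable candidates $(d,y)$. Then $\sum_{d\in D}p_d(y)\ge kp/\gamma$.

The seeds of these candidates lie in classes of level below $2p$, and those levels sum to at most $4p$. The ones in classes that are not large thus contribute at most $4Kp=kp/(100\gamma)$. This is at most 1% of $\sum_dp_d(y)$. Summing over $y$ proves the lemma. ∎

### B.1 Proof of Theorem 1(b)

Set $\rho=C_1\gamma t/k$ for a large absolute constant $C_1$, chosen before $C$, and set $\alpha=\varepsilon/60$. By (1), $t\le L$. Hence $12\rho/\alpha\le720C_1\gamma/R\le(\gamma/R)^{1/2}$. In particular,
$$\rho\le\alpha\qquad\text{and}\qquad B:=(12\rho/\alpha)^t\le e^{-2L}.$$

**Cost.** Given the candidate, step 1 of the test makes $1/p_d(y)$ calls in expectation, and $\tau$ is exponential with rate $p_d(y)$. The expectation of $1/p_d(y)$ over $y\sim p_d$ is at most $N$. The cost is therefore at most $1+(1+\rho n)N=O(\gamma tnN/k)$.

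**Faithfulness.** Let $\psi(u)=u^2e^{-u}/2$. Given $\tau$, each other record $d'$ is a witness independently with probability $\rho\,\psi(\tau p_{d'}(y))$.

Suppose that the seed lies in a large class. With probability at least $0.98$ we have $\tau p_d(y)\in[0.01,5]$. Each other member of the class is then a witness with probability at least $10^{-5}\rho$. The expected number of witnesses is at least $10^{-5}\rho(K-1)\ge400t$, so by Chebyshev's inequality the test passes with probability at least $0.99$.

By Lemma 6, a record is released with probability at least $0.95\cdot0.89\cdot0.98\cdot0.99>3/4$. No record $y$ is released with probability above $P_D(y)$. The distance from $P_D$ therefore equals the probability of $\bot$, which is below $1/4$.

**Privacy.** For fixed $y$ and $\tau$, let $X_D$ be a sum of independent Bernoulli variables with means $\rho\,\psi(\tau p_d(y))$, one for each $d\in D$. Let $\Gamma(j)=j\cdot\mathbf 1\{j>t\}$. The mechanism outputs $y$ with probability $0.95f_D(y)/|D|$, where
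$$f_D(y)=\sum_{d\in D}\int_0^\infty p_d(y)^2e^{-\tau p_d(y)}\Pr\{X_{D\setminus\{d\}}\ge t\}\,d\tau=\frac2\rho\int_0^\infty\mathbb E\,\Gamma(X_D)\,\frac{d\tau}{\tau^2}.\tag{6}$$
The second equality holds because $\Gamma(X_D)$ counts the successes that are accompanied by at least $t$ others.

Let $D'=D\cup\{d'\}$ and $\pi=\rho\,\psi(\tau p_{d'}(y))\le\rho$. Then
$$\mathbb E\,\Gamma(X_{D'})-\mathbb E\,\Gamma(X_D)=\pi\big((t+1)\Pr\{X_D=t\}+\Pr\{X_D>t\}\big).\tag{7}$$
We have $\Pr\{X_D=j\}=\Pr\{X_D=0\}\,\sigma_j(x)$, where $x$ is the vector of odds of the Bernoulli variables. Its entries are at most $\rho$, since $\psi\le1/2$. Lemma 5 gives
$$\Pr\{X_D=t\}\le\frac\alpha\rho\Pr\{X_D=t+1\}+(6\rho/\alpha)^t.$$
Using $t+1\le2^t$ and $\rho\le\alpha$, we see that (7) lies between $0$ and $2\alpha\,\mathbb E\,\Gamma(X_D)+\pi B$. Also $\frac2\rho\int_0^\infty\pi\,\tau^{-2}d\tau=p_{d'}(y)$. So (6) yields
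$$f_D(y)\le f_{D'}(y)\le(1+2\alpha)f_D(y)+B\,p_{d'}(y).$$

Let $P$ and $P'$ be the output distributions on $D$ and $D'$. Since $|D|\ge n/2$, we have $1/|D|\le\alpha$ and $B/|D|\le\min\{\alpha,\delta\}$. For every $S\subseteq\mathcal U$, it follows that
$$P(S)\le(1+\alpha)P'(S),\qquad P'(S)\le(1+2\alpha)P(S)+\min\{\alpha,\delta\}.$$
Taking $S=\mathcal U$ gives $|P(\bot)-P'(\bot)|\le3\alpha$. Both of these probabilities are at least $1/20$, so they are within a factor $1+60\alpha\le e^\varepsilon$. This proves privacy for all sets of outcomes. ∎

### B.2 Proof of Theorem 2(b)

We define a private distribution on collisions, show that it rarely yields $\bot$, and then sample it approximately.

Let $t=\lceil L\rceil$. Let $s$ be the least power of two that is at least $C_2\gamma tN/(\varepsilon k)$, for a large absolute constant $C_2$. A *probe* is a pair $(\tau,c)$ equal to $(s,1)$, or to $(2^j,2)$ with $1\le2^j\le s$. Put $\varphi_c(u)=u^ce^{-u}/c!$, which is at most $\min\{u^c,1\}$. Summing two geometric series shows that, for $p\ge0$,
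$$\sum_{(\tau,c)}\frac1\tau\min\{(\tau p)^c,1\}\le5p.\tag{8}$$

An *experiment* $a=(\tau,c,T)$ consists of a probe and a set $T\subseteq D$ of size $t$. Define
$$W_a(y)=\frac1\tau\prod_{d\in T}\varphi_c(\tau p_d(y)),\qquad Z_a=\sum_yW_a(y),\qquad F_D(y)=\sum_aW_a(y).$$
Let $Q_D$ be the distribution proportional to the weights $F_D(y)$ on records and the weight $Z_\bot=10(6/\varepsilon)^{t-1}/\delta$ on $\bot$.

**Privacy of $Q_D$.** For each probe, the sum over $T$ is a polynomial $\sigma_t$. Adding a record $d'$ adds $\varphi_c(\tau p_{d'}(y))\,\sigma_{t-1}$ to it. Lemma 5 with $b=1$ and $\alpha=\varepsilon$, together with (8), gives
$$F_D(y)\le F_{D'}(y)\le(1+\varepsilon)F_D(y)+\tfrac\delta2Z_\bot\,p_{d'}(y).$$
Since $\delta\le\varepsilon$, the total weight grows by a factor between $1$ and $1+\varepsilon$. So $Q_D$ is $(\varepsilon,\delta/2)$-differentially private.

**Validity of $Q_D$.** Candidates with $p_d(y)<1/(100N)$ have probability at most $0.01$. By Lemma 6, the large classes $H$ of level $v\ge1/(100N)$, taken over all $y$, therefore satisfy $\sum|H|v\ge0.88n$.

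For such a class, use the probe $(1/v,2)$ if $1/v\le s$, and $(s,1)$ otherwise. In both cases, every $d\in H$ has $\varphi_c(\tau p_d(y))\ge\tau v/14$. By (1) and the choice of $s$, we have $|H|\ge t$ and
$$\frac{|H|\tau v}{14t}\ge\frac K{14t}\min\Big\{1,\frac s{100N}\Big\}\ge\frac{6e^2}\varepsilon.$$
There are at least $(|H|/t)^t$ sets $T\subseteq H$. They contribute at least $\frac{|H|v}{14t}(6e^2/\varepsilon)^{t-1}$ to $F_D(y)$. Summing over classes and records,
$$\frac{\sum_yF_D(y)}{Z_\bot}\ge\frac{0.88\,n\delta\,e^{2(t-1)}}{140\,t}\ge9.$$
Thus $Q_D$ gives probability at least $0.9$ to records, all of which lie in the support of $P_D$.

It remains to sample within distance $\delta/8$ of $Q_D$, for every model and every $|D|\le2n$. Such a sampler is valid, and it is private because $\delta/2+(1+e)\delta/8\le\delta$. Let $\nu_\tau=\lceil\sqrt s/\tau\rceil$, and let $A=\binom{2n}t(2+\log_2s)$, which bounds the number of experiments.

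**Estimating the $Z_a$.** Fix $\eta\in(0,1/2)$. We use the fact that the functions $e^{-\lambda/2}\Pi(\lambda)$, for polynomials $\Pi$, are uniformly dense among the continuous functions on $[0,\infty)$ that vanish at infinity [14]. For $c=1,2$, choose $\Pi_c$ with
$$\big|e^{-\lambda/2}\Pi_c(\lambda)-n^ce^{-(n-1/2)\lambda}/c!\big|\le\eta/3\qquad\text{for all }\lambda\ge0.$$
Define $\chi_c$ by $\sum_j\chi_c(j)\lambda^j/j!=\lambda^c\Pi_c(\lambda)$. Then $\chi_c(0)=0$, and $|\chi_c|\le\Lambda$ for some $\Lambda$ depending only on $n$ and $\eta$. Multiplying the display by $\lambda^ce^{-\lambda/2}\le\min\{\lambda^c,3\}$ and setting $\lambda=u/n$ gives
$$\big|\mathbb E\,\chi_c(\mathrm{Poisson}(u/n))-\varphi_c(u)\big|\le\eta\min\{u^c,1\}.\tag{9}$$

For each probe, call every $d\in D$ a $\mathrm{Poisson}(\tau/n)$ number of times. Let $X_{d,y}$ be the number of times that $d$ returns $y$. These counts are independent Poisson variables. For every $T$, compute
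$$\frac1\tau\sum_y\prod_{d\in T}\chi_c(X_{d,y}).$$
Let $\hat Z_a$ be the positive part of the average of this quantity over $\nu_\tau$ independent repetitions.

Both terms on the left of (9) lie in $[-1,1]$, so the error in a product is at most the sum of the errors in its factors. By (8), the absolute biases of the averages sum to at most $5t\eta\binom{2n}t$.

The term for $y$ is nonzero with probability at most $\tau p_d(y)$, for any fixed $d\in T$. Each average therefore has variance at most $\Lambda^{2t}/(\nu_\tau\tau)\le\Lambda^{2t}/\sqrt s$. Hence
$$\mathbb E\sum_a|\hat Z_a-Z_a|\le5t\eta\binom{2n}t+A\Lambda^ts^{-1/4}.\tag{10}$$

**Sampling.** Choose an experiment or $\bot$ in proportion to the weights $\hat Z_a$ and $Z_\bot$. Since $Z_\bot\ge1$, the right side of (10) bounds the distance between this choice and the one made with the true $Z_a$.

If $a=(\tau,c,T)$ is chosen, run $\nu_\tau$ fresh rounds. In each round, call every $d\in T$ a $\mathrm{Poisson}(\tau)$ number of times. List the pairs (round, $y$) for which every $d\in T$ returned $y$ exactly $c$ times. Output the record of a uniformly chosen pair, or $\bot$ if the list is empty.

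Pairs are listed independently, each with probability $\tau W_a(y)$. By Jensen's inequality, $y$ is output with probability at least $\nu_\tau\tau W_a(y)/(1+\nu_\tau\tau Z_a)$. The output is thus within distance $1/(1+\nu_\tau\tau Z_a)$ of $W_a/Z_a$. Under the true weights, $a$ has probability at most $Z_a$, so these errors total at most $A/\sqrt s$.

Choose $\eta$ so that the first term of (10) is at most $\delta/16$. The remaining errors tend to zero as $N\to\infty$, uniformly in the model and the dataset. For large $N$, the total is at most $\delta/8$.

On $n$ records, the expected number of calls is at most
$$\sum_{(\tau,c)}\nu_\tau\tau+2ts=O(ts)=O\big(\gamma NL^2/(\varepsilon k)\big).\qquad∎$$

## Appendix C. Proof: Computational Hardness

In this section, we prove Theorem 3. Under the decisional linear assumption, there is a non-interactive proof system for circuit satisfiability with two computationally indistinguishable kinds of reference string [13]. It has these properties:

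- Honest proofs are always accepted.
- Under a *hiding* string, the distribution of a proof does not depend on the witness used.
- A *binding* string comes with a trapdoor that efficiently extracts a witness from any accepted proof.

The assumption also implies one-way functions, and hence signatures that are existentially unforgeable under chosen-message attack.

A seed is a tuple $(\mathit{crs},\mathit{vk},i,\mathit{sig})$ of a reference string, a verification key, a message and a signature. If the signature is valid, $\mathcal M$ returns a proof of the statement "some message has a valid signature under $\mathit{vk}$", using the witness $(i,\mathit{sig})$. On other inputs it returns a fixed record.

Draw $\mathit{crs}$ and $\mathit{vk}$. Let $D$ consist of the seeds $d_i=(\mathit{crs},\mathit{vk},i,\mathit{sig}_i)$ for $i=1,\dots,n$, with valid signatures. Suppose that a mechanism $\mathcal A$ contradicts the theorem.

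If $\mathit{crs}$ is hiding, all $p_{d_i}$ are equal, so every candidate is $(n,1)$-deniable. Then $\mathcal A(D)$ is an accepted proof with probability at least $3/4$. By indistinguishability, it is accepted with probability at least $2/3$ when $\mathit{crs}$ is binding.

In the binding case, extract a signed message from $\mathcal A(D)$. By unforgeability, the probability of extracting a message outside $\{1,\dots,n\}$ is negligible. So some $i$ is extracted with probability at least $1/(2n)$. By privacy, the same $i$ is extracted from $\mathcal A(D\setminus\{d_i\})$ with probability at least
$$e^{-\varepsilon}\Big(\frac1{2n}-\delta\Big)\ge\frac1{4en}.$$

A forger can now generate a binding string with its trapdoor, guess $i$, request signatures on the other $n-1$ messages, run $\mathcal A$, and extract. It obtains a signature on a message it never requested with probability at least $1/(4en^2)$. This contradicts unforgeability. ∎
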